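\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calr}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Differentiating the Revenue of Stochastic Knapsack Problems:
The Monge-Amp\`ere Gradient and Its Pathwise Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal policy of an $n$-period stochastic knapsack problem is run twice on the same requests, from two capacities that differ by a fixed vector. We ask how many decisions change, and whether the realized gain in revenue converges to the derivative of the fluid value function. We assume bounded i.i.d.\ requests whose density is regular and nondegenerate at the fluid threshold, and capacities proportional to $n$ at which every resource has a positive price. With integer sizes, the number of changed decisions converges in law, and the gain converges at a polynomial rate. With continuous sizes and one resource, $(1+o(1))\log n/\log\log n$ decisions change, with the same leading constant for all such distributions, and the gain converges with mean square error $(\log\log n)^{-1+o(1)}$. With continuous sizes and two or more resources, $(\kappa+o(1))\log n$ decisions change for some $\kappa>0$, and the gain does not converge to a constant. The proofs rest on the convergence of the second differences of the exact value function to those of its Monge-Amp\`ere limit.

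\medskip
\noindent\textbf{Keywords:} stochastic knapsack problem, fluid limit, Monge-Amp\`ere equation, coupling, renewal theory.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 90C39, 60K05, 93E20.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a stochastic knapsack problem, a fixed stock of resources is allocated to requests that arrive one at a time. Lu \cite{lu} approximates its value function by a solution $u$ of a first order equation, and observes that $u$ also solves the homogeneous Monge-Amp\`ere equation. His derivation has an unusual feature. It regards the \emph{realized} revenue of the optimal policy as a random field, indexed by the starting time and the capacity, and asserts that the unit differences of this field converge to the derivatives of $u$.

The fluid limit can be obtained without that step, but the step raises a question of its own. Give the seller one more unit of capacity, and replay the same requests. Does the seller actually earn the shadow price of that unit, or only earn it on average? The extra unit changes a decision, which changes the remaining stock, which changes further decisions. How long is this cascade? The law of large numbers does not say, since each revenue fluctuates on the scale of the square root of the horizon. Differences of this kind are also used to estimate marginal values in simulation-based revenue management, see, e.g.\ \cite{bdb}, \cite{vrv}.

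The setup is the following. There are $m$ resources. Sizes and capacities lie in $\Gamma=\mathbb{Z}^m$ (the \emph{lattice case}) or in $\Gamma=\mathbb{R}^m$ (the \emph{continuous case}), and $dq$ denotes counting or Lebesgue measure accordingly. The requests $(P_t,Q_t)$ are i.i.d., where $P_t$ is the total reward and $Q_t\ge0$ is the size. A period may be empty, which is the request $(0,0)$. The rest of the law has a bounded density $f(p,q)$ with respect to $dp\,dq$, supported in $0\le p\le\bar p$, $0<|q|\le\bar q$. Thus prices are continuous here, whereas \cite{lu} starts from discrete ones; we need this for $u$ to be curved. We fix a price vector $\lambda_*\in(0,\infty)^m$, put $\nu(q):=f(\lambda_*\cdot q,q)$, and make two assumptions.
\begin{itemize}
\item[(A1)] Let $\omega(\lambda,\eta,q)$ be the oscillation of $f(\cdot,q)$ on $[\lambda\cdot q-\eta,\lambda\cdot q+\eta]$. Then $\int\omega(\lambda,\eta,q)\,dq\le C\eta$ for all $\eta>0$ and all $\lambda$ near $\lambda_*$.
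\item[(A2)] In the lattice case, $\{q:\nu(q)>0\}$ generates the group $\mathbb{Z}^m$. In the continuous case, $f$ is bounded away from zero near some point $(\lambda_*\cdot q_*,q_*)$.
\end{itemize}
Assumption (A1) holds if $f$ is Lipschitz in $p$, uniformly in $q$. Both assumptions hold for the uniform law on $[0,1]^{m+1}$, at every $\lambda_*$.

Time is counted by the number $t$ of periods to go. The value function satisfies $V_0=0$ and
\begin{equation}
\label{dp}
V_{t+1}(x)=V_t(x)+\ex\big[(P-\Delta_t(x,Q))^+\one\{Q\le x\}\big],
\qquad \Delta_t(x,q):=V_t(x)-V_t(x-q).
\end{equation}
With $t+1$ periods to go, the optimal policy accepts if $Q\le x$ and $P>\Delta_t(x,Q)$. Let $X_n(d)$ be the revenue it collects in $n$ periods from capacity $d$, the requests being the same for all $d$.

The capacity per period that has fluid price $\lambda_*$ is $b_*:=\ex[Q\one\{P>\lambda_*\cdot Q\}]$. Fix $h\in\Gamma\setminus\{0\}$, and capacities $d_n\in\Gamma$ with $|d_n-nb_*|\le\sqrt n$. We study
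\[
\xi_n:=X_n(d_n+h)-X_n(d_n),\qquad
N_n:=\#\{\text{requests accepted in exactly one of the two runs}\}.
\]
Under the above assumptions, our main result, Theorem \ref{thm:main}, gives three different answers. The asymptotics of $N_n$ in the last two rows hold in probability.
\begin{center}
\begin{tabular}{l|c|c}
sizes & changed decisions $N_n$ & $\ex(\xi_n-\lambda_*\cdot h)^2$\\ \hline
lattice, any $m$ & converges in law & $O(n^{-c})$ for some $c>0$\\
continuous, $m=1$ & $\sim\log n/\log\log n$ & $(\log\log n)^{-1+o(1)}$\\
continuous, $m\ge2$ & $\sim\kappa\log n$ & of order $1$
\end{tabular}
\end{center}
Pathwise differentiation is therefore valid, in mean square, in the first two cases, and it fails in the third.

The closest earlier work falls into two groups. The first compares the expected revenue with fluid or hindsight bounds. Under regularity conditions the gap is logarithmic, see \cite{lueker}, \cite{bbp} and \cite{bray}; for degenerate problems see \cite{cw} and \cite{zhang}. Those errors are too large for our purpose, because the two runs disagree at a rate set by the second differences of $V_t$, which have order $1/t$. Theorem \ref{thm:hessian} determines these for the exact value function, in every dimension and without assuming that $V_t$ is concave. The second group studies the revenue of a single run. Variance bounds are given in \cite{ags}. For one resource with unit rewards and fixed capacity, \cite{akx} proves central limit theorems, using first derivative estimates for the value of a re-solving heuristic. Changed decisions have been counted for offline approximation algorithms under the deletion of an item \cite{ky}. We know of no earlier treatment of the question for the optimal online policy.

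In Sec.~\ref{sec:convergence} we approximate the value function and its first differences. In Sec.~\ref{sec:second} we obtain the second differences, and from them a jump process that describes the gap between the two runs. That process is analyzed in Sec.~\ref{sec:jump}, and the main result follows in Sec.~\ref{sec:main}.

\section{Convergence Results}
\label{sec:convergence}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They do not depend on $n$ or on time. Let $F(z,q):=\int_z^\infty f(p,q)\,dp$. If $\lambda$ is near $\lambda_*$, and two functions $z(q)$, $z'(q)$ stay within $\eta$ of $\lambda\cdot q$, then (A1) gives
\begin{equation}
\label{taylor}
\int\big|F(z(q),q)-F(z'(q),q)-f(\lambda\cdot q,q)\,(z'(q)-z(q))\big|\,dq\le C\eta\sup_q|z'(q)-z(q)|.
\end{equation}
Hence $G(\lambda):=\ex(P-\lambda\cdot Q)^+$ has a Lipschitz Hessian near $\lambda_*$, with
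\[
-\nabla G(\lambda)=\int qF(\lambda\cdot q,q)\,dq,\qquad
D^2G(\lambda)=\int qq^{\top}f(\lambda\cdot q,q)\,dq .
\]
By (A2), $D^2G(\lambda_*)$ is positive definite and $b_*\in(0,\infty)^m$. So on a small open ball $\calb$ centered at $b_*$, the map $-\nabla G$ has an inverse $\lambda(b)\in(0,\infty)^m$. Its derivative $-A(b)$ is Lipschitz, where $A(b):=D^2G(\lambda(b))^{-1}$. The fluid value function is
\[
u(t,x):=tU(x/t),\qquad U(b):=\lambda(b)\cdot b+G(\lambda(b)).
\]
It satisfies $\nabla_xu=\lambda(x/t)$ and $\partial_tu=G(\nabla_xu)$, and hence the Monge-Amp\`ere equation $\det D^2_{t,x}u=0$. Its Hessian in $x$ is $-A(x/t)/t$. We write
\[
A:=A(b_*)=\Big(\int qq^\top\nu(q)\,dq\Big)^{-1}.
\]

Let $S:=\{\nu>0\}$ in the lattice case, and let $S$ be the open ball $B(q_*,2\delta)$ in the continuous case. In both cases $S$ generates the group $\Gamma$. We take $\delta$ and $\calb$ so small that
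\begin{equation}
\label{pos}
f(\lambda(b)\cdot q+r,q)\ge c\qquad\text{for } b\in\calb,\ q\in S,\ |r|\le\delta,
\end{equation}
and, in the continuous case, $q\cdot Az\ge c$ for $q,z\in S$. Call $y$ \emph{elementary} if $y\in S\cup(-S)$ in the lattice case, and if $|y|\le\delta$ in the continuous case. Every vector in a bounded subset of $\Gamma$ is a sum of boundedly many elementary vectors.

For a function of $(t,x)$, the notation $O(\cdot)$ refers to $t\to\infty$, uniformly for $x/t$ in any compact subset of $\calb$. In this range every request fits. A step of a proof may use an earlier estimate on a slightly larger compact set. We write $\calf_t$ for the history when $t$ periods remain.

\begin{lem}
\label{lem:exit}
Let $x_n,x_{n-1},\dots$ be adapted, with bounded increments. Let $b_t:=x_t/t$, and let $\sigma\ge1$ be a stopping time. Suppose that for $t>\sigma$, $b_t$ is bounded and $|\ex[x_t-x_{t-1}|\calf_t]-b_t|\le Ct^{-a}$, where $a>0$. Then for $1\le s\le n$ and $y>0$,
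\[
\pr\Big[\max_{t\ge\max(s,\sigma)}|b_t-b_n|\ge Cs^{-a}+y\Big]\le Ce^{-csy^2}.
\]
In particular, let $b_n$ lie in a compact set $K$, and let $\sigma$ be the first time that $b_t$ leaves a fixed compact neighborhood of $K$ or $t$ reaches a fixed $t_0$. Then $\ex\sigma\le C$.
\end{lem}
{\bf Proof} We have $b_{t-1}-b_t=(b_t-(x_t-x_{t-1}))/(t-1)$. The drifts at times $t>s$ add up to at most $Cs^{-a}$, and the martingale increments are at most $C/t$. The maximal Azuma inequality gives the first claim. In the special case it yields $\pr[\sigma\ge s]\le Ce^{-cs}$. $\Box$

\medskip
The logarithmic bound in the next lemma is known, see \cite{lueker}, \cite{bbp}, \cite{bray}. We include the usual re-solving argument because our assumptions are different.

\begin{lem}
\label{lem:value}
We have $V_t(x)=u(t,x)+O(\log t)$. Moreover, $V_t$ is nondecreasing, and $|V_t(x)-V_t(x')|\le Ct|x-x'|$ for all capacities $x,x'$.
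\end{lem}
{\bf Proof} For $\lambda\ge0$ the revenue is at most $\lambda\cdot x+\sum_r(P_r-\lambda\cdot Q_r)^+$, so $V_t\le u$. Conversely, with stock $x_r=rb_r$, accept if $P>\lambda(b_r)\cdot Q$. Do so until the time $\sigma$ of Lemma \ref{lem:exit}, with $t_0$ large, and reject everything afterwards. The mean consumption in period $r$ is $b_r$, and the mean reward is $U(b_r)$. Thus $b_r$ is a martingale with increments $O(1/r)$, and
\[
U(b_r)+(r-1)\ex[U(b_{r-1})|\calf_r]\ge rU(b_r)-C/r .
\]
Summing gives $V_t(x)\ge u(t,x)-C\log t-C\ex\sigma$.

Monotonicity is clear. In the lattice case the Lipschitz bound follows from $0\le V_t\le\bar pt$. In the continuous case it suffices to treat $x'=x+y$ with $y\ge0$. A request fits $x+y$ but not $x$ with probability at most $C|y|$, and then it adds at most $\bar p$. Hence $\sup_x[V_t(x+y)-V_t(x)]$ grows by at most $C|y|$ per period. $\Box$

\medskip
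To pass from values to their differences, we let one system imitate another on a slightly altered stream of requests. The device adapts the Mineka coupling of random walks, see \cite{lindvall}.

\begin{lem}
\label{lem:coarse}
Uniformly for bounded $y\in\Gamma$, $\;V_t(x+y)-V_t(x)=\lambda(x/t)\cdot y+O(t^{-1/5})$.
\end{lem}
{\bf Proof} Put $\lambda:=\lambda(x/t)$ and $W_r(z):=V_r(z)-\lambda\cdot z-rG(\lambda)$. The elementary vectors form a symmetric set, and a bounded shift of $x$ changes $\lambda$ by $O(1/t)$. So it suffices to prove $W_t(x)-W_t(x+y)\le Ct^{-1/5}$ for elementary $y$.

Let $\ell:=\lceil t^{1/4}\rceil$. For $t-\ell^2\le r\le t$ and $|z-x|\le C\ell^2$, Taylor's formula gives $u(r,z)-\lambda\cdot z-rG(\lambda)=O(\ell^4/t)$. By Lemma \ref{lem:value},
\begin{equation}
\label{wbound}
|W_r(z)|\le C\log t .
\end{equation}
Describe a request by $(R,Q)$, where $R:=P-\lambda\cdot Q$. Call a decision \emph{irregular} if it differs from $\one\{R>0\}$, and charge $|R|$ for it. The reward in a period equals $R^+$, minus the charge, plus $\lambda$ times the consumption. By (\ref{dp}), the current value of $W$ minus the accumulated charges is therefore a supermartingale under every randomized policy, and a martingale under the optimal one.

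The first system starts from $x$ and acts optimally. The second starts from $x+y$. In each period draw a label $+1$, $-1$ or $0$, with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. On a label $\pm1$, draw $R$ uniformly from $(\delta/2,\delta)$ and give the two systems the following two requests.
\begin{itemize}
\item Continuous case: $(R,Q)$ and $(R,Q+y)$, with $Q$ uniform on $B(q_*,\delta)$. The second system copies the decision of the first.
\item Lattice case, $y=\pm q$ with $q\in S$: $(R,q)$ and $(-R,q)$. The second system takes the opposite decision.
\end{itemize}
The sign of the label decides who gets which request. We arrange that a regular decision changes the gap between the stocks by $y$ times the label. By (\ref{pos}), for a small fixed $\epsilon$ these draws use only a part of the request law, and it is the same part for both systems. On the label $0$, both receive the same request, drawn from the remaining part, and the second system copies the first. Each system then sees i.i.d.\ requests with the correct law, and the two pay equal charges.

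After $k$ periods the gap is $j_ky$, where $j_0=1$ and $j_{k+1}-j_k\in\{-1,0,1\}$. The increment equals the label, except after an irregular decision on a label $\pm1$. Let $k^*$ be the first $k$ with $j_k\in\{0,\ell\}$ or $k=\ell^2$, and let $\iota$ be the number of exceptions up to then. Each exception costs at least $\delta/2$, so the martingale property and (\ref{wbound}) give $\ex\iota\le C\log t$. Optional stopping, applied to $j_k$ and to $j_k(\ell-j_k)$, yields
\[
\ell\,\pr[j_{k^*}=\ell]\le1+2\ex\iota,\qquad 2\epsilon\,\ex k^*\le\ell+2\ell\,\ex\iota .
\]
Hence $\pr[j_{k^*}\ne0]\le\pr[j_{k^*}=\ell]+\ex k^*/\ell^2\le C\ell^{-1}\log t$. Since the charges cancel, (\ref{wbound}) gives
\[
W_t(x)-W_t(x+y)\le C\log t\cdot\pr[j_{k^*}\ne0]\le Ct^{-1/4}\log^2t.\qquad\Box
\]

\section{Second Order Approximations}
\label{sec:second}

We now improve Lemma \ref{lem:coarse} by a bootstrap. The graph of a solution of the homogeneous Monge-Amp\`ere equation is ruled, and $x+t\nabla G(\nabla_xu)$ is constant along each ruling. Step 3 below shows that the linearization of this quantity is almost conserved for $V_t$ as well. Set $\gamma:=1/25$.

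\begin{thm}
\label{thm:hessian}
Assume (A1) and (A2). Uniformly for $x/t$ in compact subsets of $\calb$, for bounded $y\in\Gamma$, and for $q\in\Gamma$ with $|q|\le\bar q$,
\begin{align}
V_t(x+y)-V_t(x)&=\lambda(x/t)\cdot y+O(t^{-1}\log t),\label{first}\\
\Delta_t(x+y,q)-\Delta_t(x,q)&=-t^{-1}\,q\cdot A(x/t)y+O(|y|\,t^{-1-\gamma}).\label{second}
\end{align}
\end{thm}
{\bf Proof} Let $w_t=(w_t^1,\dots,w_t^m)$ be the vector of forward differences of $V_t$ in the lattice case, and its gradient in the continuous case. In the latter case we work outside the null set on which some $V_r$ is not differentiable. The Markov chains below either stay put or jump with a density, so they avoid this set. Write $b=x/t$, and put
\[
\psi_t(x):=w_t(x)-\lambda(b),\qquad
\Omega_t(x):=\sup_{|y|\le\bar q+1}|\psi_t(x+y)-\psi_t(x)| .
\]
Summing or integrating $w_t$ gives
\begin{equation}
\label{local}
V_t(x+y)-V_t(x)=y\cdot(\lambda(b)+\psi_t(x))+O(\Omega_t(x)+1/t),\qquad|y|\le\bar q+1 .
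\end{equation}
Take the $i$-th difference or derivative in (\ref{dp}). We obtain
\[
w^i_{t+1}(x)=\Pi^i_tw^i_t(x):=w^i_t(x)+\int F(z(q),q)\,\big(w^i_t(x-q)-w^i_t(x)\big)\,dq .
\]
Here $z(q)=\Delta_t(x,q)$ in the continuous case. In the lattice case $z(q)$ lies between $\Delta_t(x,q)$ and $\Delta_t(x+e_i,q)$, by the mean value theorem. The operator $\Pi^i_t$ is a Markov kernel with mean decrement $\mu:=\int qF(z(q),q)\,dq$. By Lemma \ref{lem:coarse},
\begin{equation}
\label{zq}
z(q)=\lambda(b)\cdot q+O(t^{-1/5}),\qquad \mu=b+O(t^{-1/5}).
\end{equation}
Up to errors $O(t^{-2})$, we have $\lambda(x/(t+1))=\lambda(b)+A(b)b/t$ and $\lambda((x-q)/t)=\lambda(b)+A(b)q/t$. Therefore
\begin{equation}
\label{psi}
\psi^i_{t+1}=\Pi^i_t\psi^i_t+t^{-1}\big[A(b)(\mu-b)\big]_i+O(t^{-2}).
\end{equation}

\emph{Step 1. If $\psi_t=O(t^{-a})$ for a real $a\le1$, then $\Omega_t=O(t^{-a-1/20})$.}
By (\ref{local}) we have $\mu-b=O(t^{-a})$. Let $L:=\lceil t^{1/10}\rceil$ and iterate (\ref{psi}) $L$ times. Up to $O(Lt^{-1-a})$, the value $\psi^i_t(x)$ is the mean of $\psi^i_{t-L}$ at the end point of the chain started from $x$. The same holds for $x+y$.

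Let $\varrho$ be the probability law with density $F(\lambda(b)\cdot q,q)$ and its remaining mass at $0$. By (\ref{zq}), every decrement of either chain has a conditional law within $O(t^{-1/5})$ of $\varrho$ in total variation. For elementary $y$, (\ref{pos}) shows that $\varrho\ge c(\varrho_0+\varrho_0(\cdot-y))$ for some probability law $\varrho_0$. A sum of $L$ independent draws from $\varrho$ thus contains a conditionally independent summand $y\cdot\mathrm{Bin}(L',1/2)$, where $L'\sim\mathrm{Bin}(L,2c)$. Translation by $y$ changes its law by $O(L^{-1/2})$, and this bound extends to all bounded $y\in\Gamma$. So the laws of the two end points differ by $O(Lt^{-1/5}+L^{-1/2})=O(t^{-1/20})$, which proves the claim.

\emph{Step 2. $\psi_t=O(t^{-1/5})$.}
Lemma \ref{lem:value} gives $\psi_t=O(t)$. Lemma \ref{lem:coarse} and (\ref{local}), with $y=e_i$, give $|\psi_t|\le C\Omega_t+O(t^{-1/5})$. So Step 1 improves an exponent $a$ to $\min(a+1/20,1/5)$, and finitely many rounds suffice.

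\emph{Step 3. $\psi_t=O(t^{-1}\log t)$.}
Suppose $\psi_t=O(t^{-a})$ with $1/5\le a\le19/20$. By Step 1 and (\ref{local}), $z(q)=q\cdot(\lambda(b)+\psi_t)+O(t^{-a-1/20})$. Then (\ref{taylor}), with $\eta=Ct^{-a}$, gives
\[
A(b)(\mu-b)=-\psi_t+O(t^{-a-1/20}).
\]
Also $\psi^i_t=\Pi^i_t\psi^i_t+O(\Omega_t)$. Substituting both into (\ref{psi}),
\[
t\,\psi^i_{t+1}=\Pi^i_t\big[(t-1)\psi^i_t\big]+O(t^{-a-1/20}).
\]
Run the chain from $(t,x)$ down to the time $\sigma$ of Lemma \ref{lem:exit}, which applies by (\ref{zq}). We get
\[
(t-1)|\psi^i_t(x)|\le C\ex\sigma+C\sum_{r\le t}r^{-a-1/20}.
\]
If $a<19/20$, this improves $a$ to $a+1/20$. Starting from $1/5$ we reach $a=19/20$, where it gives the claim.

Step 3 implies (\ref{first}). Step 1 with $a=99/100$ now gives $\Omega_t=O(t^{-1-\gamma})$, and so
\[
w_t(x)-w_t(x-q)=-t^{-1}A(b)q+O(t^{-1-\gamma}).
\]
The left side is the vector of forward differences, or the almost everywhere gradient, of the Lipschitz function $\Delta_t(\cdot,q)$. This proves (\ref{second}). $\Box$

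\medskip
We return to the two runs, and from now on take $n$ large. Let $x_t$ and $x'_t$ be their stocks, so that $x_n=d_n$ and $x'_n=d_n+h$. Let $D_t:=x'_t-x_t$. By (\ref{second}), their thresholds for size $q$ differ by about $q\cdot AD_t/t$. This suggests the time scale $\tau_t:=\log(n/t)$ and the Markov jump process $Z$ with $Z_0=h$ and
\begin{equation}
\label{rates}
z\longrightarrow z-\sgn(q\cdot Az)\,q\qquad\text{at rate }\ |q\cdot Az|\,\nu(q)\,dq .
\end{equation}
The total rate $\Lambda(z):=\int|q\cdot Az|\,\nu(q)\,dq$ is a norm and the jumps are bounded, so $Z$ does not explode. Let $J_\tau$ be its number of jumps up to time $\tau$. With $\|z\|^2:=z\cdot Az$, the definition of $A$ shows that the generator $\mathcal{L}$ satisfies
\begin{equation}
\label{lyap}
\mathcal{L}\|z\|^2=\int|q\cdot Az|\big(\|q\|^2-2|q\cdot Az|\big)\nu(q)\,dq\le C\|z\|-2\|z\|^2 .
\end{equation}
In particular $\sup_\tau\ex|Z_\tau|^2<\infty$.

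Let $\calg_t$ be the event that $x_r$ and $x'_r$ are both within $r^{2/3}$ of $rb_*$ for all $t\le r\le n$. By (\ref{first}), Lemma \ref{lem:exit} applies to each run with $a=1/2$. It bounds the probability that the first violation occurs at time $r$ by $Ce^{-cr^{1/3}}$. Hence
\begin{equation}
\label{tube}
\pr[\calg_t^c]\le Ce^{-ct^{1/3}} .
\end{equation}

\begin{thm}
\label{thm:couple}
Assume (A1) and (A2), and let $t_0$ be a large constant. The two runs and $Z$ can be constructed on one probability space as follows. Let $\cale_s$ be the event that $\calg_s$ holds and that, for all $s\le t\le n$, $D_t=Z_{\tau_t}$ and the runs have so far disagreed exactly $J_{\tau_t}$ times. Then for $t_0\le s\le r\le n$,
\begin{gather}
\pr[\cale_s^c]\le Ce^{-cs^{1/3}}+C\sum_{s<t\le n}t^{-1-\gamma}\,\ex|Z_{\tau_t}|,\label{fail}\\
\ex\big[|D_s|^2\one_{\calg_s}\,\big|\,\calf_r\big]\le C(1+|D_r|^2).\label{moment}
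\end{gather}
\end{thm}
{\bf Proof} Work on $\calg_t$ with $t\ge t_0$, so that every request fits. Write $\Delta(q):=\Delta_{t-1}(x_t,q)$ and $\Delta'(q):=\Delta_{t-1}(x'_t,q)$. By (\ref{first}), both equal $\lambda_*\cdot q+O(t^{-1/3})$. Adding (\ref{second}) along a coordinatewise monotone path from $x_t$ to $x'_t$ gives
\begin{equation}
\label{gap}
\Delta(q)-\Delta'(q)=t^{-1}q\cdot AD_t+O(|D_t|\,t^{-1-\gamma}).
\end{equation}
Let $\phi(q):=F(\Delta'(q),q)-F(\Delta(q),q)$. A disagreement moves the gap to $D_t-q$ with density $\phi^+(q)$, and to $D_t+q$ with density $\phi^-(q)$. By (\ref{taylor}) and (\ref{gap}),
\begin{equation}
\label{kernel}
\int\big|\phi(q)-t^{-1}(q\cdot AD_t)\,\nu(q)\big|\,dq\le C|D_t|\,t^{-1-\gamma}.
\end{equation}
Now run $Z$ from $z=D_t$ for the time $\tau_{t-1}-\tau_t=t^{-1}+O(t^{-2})$. Up to errors $O(|z|(1+|z|)t^{-2})$, it jumps with probability $\Lambda(z)/t$ and does not jump twice. Since $|z|\le2t^{2/3}$, the two one-step laws of the pair (position, number of jumps) differ by at most $C|z|t^{-1-\gamma}$ in total variation. Couple them maximally while $\cale_t$ holds and $t>t_0$, and independently otherwise. Summing the failure probabilities and using (\ref{tube}) gives (\ref{fail}).

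By (\ref{kernel}) and (\ref{lyap}), for large $t_0$ we have on $\calg_t$
\[
\ex\big[\|D_{t-1}\|^2\,\big|\,\calf_t\big]\le(1-1/t)\|D_t\|^2+C/t .
\]
Since $\calg_{t-1}\subset\calg_t$, induction gives (\ref{moment}). $\Box$

\section{The Limiting Jump Process}
\label{sec:jump}

Let $Y_0,Y_1,\dots$ be the successive positions of $Z$, and $\zeta_0,\zeta_1,\dots$ the holding times. The choice of sign in (\ref{rates}) is the greedy rule of online vector balancing, see, e.g.\ \cite{ansv}. The three regimes come from the behavior near the origin. On a lattice, $Z$ is absorbed there. Otherwise it only comes close, and it rests at $z$ for a time of order $1/|z|$. This is integrable near the origin exactly when $m\ge2$.

\begin{lem}
\label{lem:regen}
In the lattice case $Z$ is absorbed at $0$, and both $J_\infty$ and the absorption time have exponential tails. In the continuous case $Z$ is regenerative from every $Z_0\neq0$. Each cycle starts, at a jump, from the uniform law on $B(0,\delta)$. The number of jumps in a cycle, or in the initial delay, has an exponential tail.
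\end{lem}
{\bf Proof} Dividing (\ref{lyap}) by $\Lambda(z)$ and using Jensen's inequality gives $\ex_z\|Y_1\|\le\|z\|-c$ outside a large closed ball $K$. The steps are bounded. So the number of steps needed to enter $K$ has an exponential tail, uniformly over bounded sets of starting points.

Write $z\ne0$ as $\sum_jn_jq_j$, with $n_j\in\mathbb{Z}$ and $q_j\in S$. Since
\[
\sum_jn_j\,(q_j\cdot Az)=\|z\|^2>0,
\]
some $j$ has $n_j(q_j\cdot Az)>0$. The jump of size $q_j$ is then allowed by (\ref{rates}), and it lowers $\sum_j|n_j|$ by one. Thus a finite sequence of allowed jumps leads from $z$ to $0$.

In the lattice case $K$ contains finitely many states, so repeated trials give the tail of $J_\infty$. The tail of the absorption time follows because $\Lambda\ge c$ away from $0$.

In the continuous case the chain almost surely avoids $0$. The signs along the above path persist when $z$ and the sizes are slightly perturbed. By compactness, from every $z\in K\setminus B(0,\delta/2)$ the chain enters $B(0,\delta/2)$ within $C$ steps with probability at least $c$. From $0<|z|<\delta/2$, the next size lies in $B(q_*,\delta/2)$ with probability at least $c$, because $\int_{B(q_*,\delta/2)}|q\cdot Az|\,\nu(q)\,dq$ is also a norm. The chain then lands in $\pm B(q_*,\delta)$. From any point of that set, the next position has density at least $c$ on $B(0,\delta)$, by our choice of $\delta$. The usual splitting of this last transition, see \cite{asmussen}, produces i.i.d.\ cycles. Repeated trials again give the tails. $\Box$

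\medskip
For one resource the cycles have infinite mean, and we need the following case of Erickson's strong renewal theorem.

\begin{thm}[{\cite[Theorem 1]{erickson}}]
\label{thm:erickson}
Let $T>0$ be nonarithmetic, with $\pr[T>r]\sim\theta/r$ as $r\to\infty$, where $\theta>0$. Then, in the renewal process with interarrival law that of $T$, the expected number of renewals in $(\tau-1,\tau]$ is asymptotic to $1/(\theta\log\tau)$.
\end{thm}

\begin{lem}
\label{lem:renewal}
Consider the continuous case, and let $\tau\to\infty$.
\begin{itemize}
\item[(a)] If $m\ge2$, then $J_\tau/\tau\to\kappa$ almost surely, where $\kappa\in(0,\infty)$ depends only on $\nu$. Moreover $\liminf\pr[|Z_\tau|\ge\delta/2]>0$.
\item[(b)] If $m=1$, then $J_\tau\log\tau/\tau\to1$ in probability. Moreover $|Z_\tau|\le\max(|h|,\bar q)$, and for large $\tau$,
\[
\ex|Z_\tau|\le C/\log\tau,\qquad\pr[|Z_\tau|\ge\delta/2]\ge c/\log\tau .
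\]
\end{itemize}
\end{lem}
{\bf Proof} Index a cycle from its start. Let $I$ be its number of jumps, and $T=\sum_{k<I}\zeta_k$ its length. The law of $T$ has a density. Let $\calr(\tau)$ be the expected number of regenerations up to time $\tau$, for $Z_0=h$. Consider the events that the $j$-th regeneration falls in $(\tau-1,\tau]$, at a position outside $B(0,\delta/2)$ that is then held for more than one unit of time. They are disjoint, so
\begin{equation}
\label{lower}
\pr[|Z_\tau|\ge\delta/2]\ge c\,(\calr(\tau)-\calr(\tau-1)).
\end{equation}
The transition densities of $Y$ are uniformly bounded. Hence, given the history up to the end of the previous holding time,
\begin{equation}
\label{hold}
\pr[\zeta_k>r\,|\,\text{history}]\le C\int_{\mathbb{R}^m}e^{-r\Lambda(y)}\,dy\le Cr^{-m}.
\end{equation}
The bound $Cr^{-m}$ also holds for $\zeta_0$, in a cycle or in the delay.

(a) The event $\{I>k-1\}$ belongs to the history in (\ref{hold}). For $m\ge2$ this gives $\ex T\le C(1+\ex I)<\infty$. The strong law gives the limit $\kappa=\ex I/\ex T$. Blackwell's renewal theorem and (\ref{lower}) give the second claim.

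(b) Let $\tilde q,\tilde q_1,\tilde q_2,\dots$ be i.i.d.\ with density proportional to $q\nu(q)$, and let $v:=\ex\tilde q$. Then
\[
\Lambda(z)=|z|/v,\qquad|Y_{k+1}|=\big||Y_k|-\tilde q_{k+1}\big| ,
\]
which gives the bound on $|Z_\tau|$. This is a classical chain, see \cite{feller}, with stationary density $\pi(y)=\pr[\tilde q>y]/v$ on $y>0$. Indeed, one step from $\pi$ gives the density
\[
v^{-1}\big(\pr[\tilde q_1>y+\tilde q_2]+\pr[y<\tilde q_1<y+\tilde q_2]\big)=\pi(y).
\]
Regeneration occurs from every nonzero starting point, so $\pi$ is the normalized occupation measure of $|Y|$ over a cycle. Therefore, as $r\to\infty$,
\begin{equation}
\label{count}
\ex\#\{k<I:\zeta_k>r\}=\ex I\int_0^\infty\pi(y)e^{-ry/v}\,dy\sim\frac{\ex I}{r}.
\end{equation}
The parameter $v$ has canceled, which is why the constant in (b) does not depend on the distribution.

Let $k_r:=\lceil\log^2r\rceil$ and fix $\epsilon\in(0,1)$. By Lemma \ref{lem:regen}, $\ex[I;I>k_r]=o(1/r)$. By (\ref{hold}), the probability that two of the first $k_r$ holding times exceed $\epsilon r/k_r$ is $O(k_r^4/r^2)$. Outside these two events, at most one holding time of the cycle exceeds $r$, and $T>r$ forces one to exceed $(1-\epsilon)r$. The two events contribute $o(1/r)$ both to $\pr[T>r]$ and to the expectation in (\ref{count}). Letting $\epsilon\to0$, we conclude that
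\begin{equation}
\label{tail}
\pr[T>r]\sim\ex I/r .
\end{equation}
For the delay $T_0$, a union bound over its first $k_r$ holding times gives $\pr[T_0>r]=O(k_r^2/r)$.

Truncate at $j\log j$ and apply Chebyshev's inequality. By (\ref{tail}), the total length of $j$ cycles is asymptotic in probability to $(\ex I)\,j\log j$. These cycles contain $(1+o(1))(\ex I)\,j$ jumps. Inverting gives $J_\tau\sim\tau/\log\tau$ in probability.

By Theorem \ref{thm:erickson} and the bound on $\pr[T_0>\tau/2]$, the increment $\calr(\tau)-\calr(\tau-1)$ has exact order $1/\log\tau$. With (\ref{lower}), this proves the lower bound. It also gives $\calr(\tau)=O(\tau/\log\tau)$.

For the upper bound, let $g(r):=\ex[|Z_r|;T>r]$, for $Z$ started at a regeneration. Then $g(r)\le C/r$ and $\int_0^\infty g=v\,\ex I$. The jump rate is bounded, so $g(r+r')\ge cg(r)$ for $0\le r'\le1$. It follows that $\sum_j\sup_{[j,j+1]}g<\infty$. Now
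\[
\ex|Z_\tau|\le C\pr[T_0>\tau]+\int_0^\tau g(\tau-r)\,d\calr(r).
\]
The range $r\le\tau/2$ contributes at most $C\calr(\tau)/\tau$. The range $r>\tau/2$ contributes at most $C(\log\tau)^{-1}\sum_j\sup_{[j,j+1]}g$. Both are $O(1/\log\tau)$. $\Box$

\section{One- and Multi-dimensional Stochastic Knapsack Problems}
\label{sec:main}

It remains to relate the revenue to the gap $D_t$. We use the martingale formed by the collected revenue plus the value function, as in \cite{ags}. Let
\[
\chi_t:=(P_t-\Delta_{t-1}(x'_t,Q_t))^+\one\{Q_t\le x'_t\}-(P_t-\Delta_{t-1}(x_t,Q_t))^+\one\{Q_t\le x_t\},
\]
and $M_t:=\chi_t-\ex[\chi_t|\calf_t]$. By (\ref{dp}),
\[
\xi_n-\ex\xi_n=\sum_{t=1}^nM_t,\qquad\var[\xi_n]=\sum_{t=1}^n\ex M_t^2 .
\]
By (\ref{first}), $\ex\xi_n=\lambda_*\cdot h+O(n^{-1/2})$. We always have $|M_t|\le2\bar p$, and on $\calg_t$ with $t\ge t_0$, (\ref{gap}) gives $|M_t|\le C|D_t|/t$. So (\ref{tube}) and (\ref{moment}) imply, for $t\ge t_0$,
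\begin{equation}
\label{mupper}
\ex M_t^2\le Ct^{-2}\,\ex[|D_t|^2;\calg_t]+Ce^{-ct^{1/3}}\le Ct^{-2}.
\end{equation}
In particular $\var[\xi_n]\le C$.

There is a matching lower bound. On $\calg_t$, with $t_0$ large, both thresholds are within $\delta/2$ of $\lambda_*\cdot Q_t$. If $P_t\ge\lambda_*\cdot Q_t+\delta/2$, then $\chi_t$ equals the left side of (\ref{gap}) at $q=Q_t$. By (\ref{pos}), and since $S$ spans $\mathbb{R}^m$, this gives $\ex[|\chi_t|\,|\calf_t]\ge c|D_t|/t$. If $P_t\le\lambda_*\cdot Q_t-\delta/2$, which has probability at least $c$, then $\chi_t=0$. So $|\ex[\chi_t|\calf_t]|\le C\ex[|M_t|\,|\calf_t]$. Combining the two,
\begin{equation}
\label{mlower}
\ex\big[|M_t|\,\big|\,\calf_t\big]\ge c|D_t|/t\qquad\text{on }\calg_t,\ t\ge t_0 .
\end{equation}
We can now prove the main result.

\begin{thm}
\label{thm:main}
Let the requests be as in Sec.~\ref{sec:intro}, and assume (A1) and (A2) at $\lambda_*\in(0,\infty)^m$. Fix $h\in\Gamma\setminus\{0\}$, let $|d_n-nb_*|\le\sqrt n$, and let $n\to\infty$.
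\begin{itemize}
\item[(i)] In the lattice case, the two runs merge with probability tending to one. The count $N_n$ converges in law to $J_\infty$, which has an exponential tail, and $\ex(\xi_n-\lambda_*\cdot h)^2=O(n^{-c})$ for some $c>0$.
\item[(ii)] In the continuous case with $m=1$,
\[
\frac{\log\log n}{\log n}\,N_n\to1\ \text{ in probability},\qquad
\ex(\xi_n-\lambda_*h)^2=(\log\log n)^{-1+o(1)} .
\]
\item[(iii)] In the continuous case with $m\ge2$, $N_n/\log n\to\kappa$ in probability, where $\kappa\in(0,\infty)$ depends only on $\nu$. The mean of $\xi_n$ tends to $\lambda_*\cdot h$ and its variance is bounded. But there is $c>0$ such that, for all large $n$,
\[
\inf_{a\in\mathbb{R}}\pr[|\xi_n-a|\ge c]\ge c .
\]
\end{itemize}
\end{thm}
{\bf Proof} Since $\ex\xi_n=\lambda_*\cdot h+O(n^{-1/2})$, it suffices to prove the mean square statements for $\var[\xi_n]$. On $\cale_s$ we have
\begin{equation}
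\label{sandwich}
J_{\tau_s}\le N_n\le J_{\tau_s}+s .
\end{equation}

(i) By Lemma \ref{lem:regen} and the Cauchy--Schwarz inequality, $\pr[Z_\tau\ne0]\le\ex|Z_\tau|\le Ce^{-\theta\tau}$ for some $\theta\in(0,\gamma)$. Take $s:=\lceil n^{\theta/4}\rceil$. By (\ref{fail}), the event $\cale_s\cap\{Z_{\tau_s}=0\}$ fails with probability at most $C(s/n)^\theta$. On this event the runs have merged, $N_n=J_\infty$, and $M_t=0$ for $t\le s$. With (\ref{mupper}),
\[
\var[\xi_n]\le C/s+Cs\,(s/n)^\theta=O(n^{-\theta/4}).
\]

(ii) Put $\ell:=\log\log n$ and $s:=\lceil(\log\ell)^4\rceil$. By Lemma \ref{lem:renewal}(b), $\ex|Z_{\tau_t}|\le C/\ell$ for $t\le\sqrt n$. So (\ref{fail}) gives
\[
\pr[\cale_s^c]\le Ce^{-cs^{1/3}}+Cs^{-\gamma}/\ell+Cn^{-\gamma/2}=o(1/\ell).
\]
Since $\tau_s\sim\log n$, the limit for $N_n$ follows from (\ref{sandwich}) and Lemma \ref{lem:renewal}(b). By (\ref{mlower}),
\[
\var[\xi_n]\ge\ex M_s^2\ge cs^{-2}\big(\pr[|Z_{\tau_s}|\ge\delta/2]-\pr[\cale_s^c]\big)\ge\frac{c}{s^2\ell}.
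\]

For the upper bound, first let $s\le t\le\sqrt n$. As $Z$ is bounded, the gap is at most $C$ at the first time the coupling fails. Applying (\ref{moment}) from that time gives
\[
\ex[|D_t|^2;\calg_t]\le\ex|Z_{\tau_t}|^2+C\pr[\cale_t^c]\le C/\ell .
\]
Hence $\sum_{t>s}\ex M_t^2\le C/\ell$, by (\ref{mupper}).

Next, $\sum_{t\le s}\ex M_t^2$ is the expected conditional variance, given $\calf_s$, of the difference between the revenues of the last $s$ periods. That difference is at most $\bar ps$ in absolute value, and it vanishes unless the runs disagree in these periods. Until they do, the gap remains $D_s$. By Lemma \ref{lem:value} the thresholds then differ by at most $Cs|D_s|$, and a request fits only one of the stocks with probability at most $C|D_s|$. So a disagreement in these periods has conditional probability at most $Cs^2|D_s|$. Therefore
\[
\sum_{t\le s}\ex M_t^2\le Cs^2\big(\pr[\cale_s^c]+s^2\,\ex|Z_{\tau_s}|\big)\le Cs^4/\ell .
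\]
Since $s=\ell^{o(1)}$, this proves (ii).

(iii) By (\ref{fail}), $\pr[\cale_s^c]\le Cs^{-\gamma}$. Taking $s=\lceil\log\log n\rceil$ in (\ref{sandwich}), Lemma \ref{lem:renewal}(a) gives the limit for $N_n$.

Now fix $s$ so large that $Cs^{-\gamma}$ is less than half the lower limit in Lemma \ref{lem:renewal}(a). Then $\pr[\calg_s,\,|D_s|\ge\delta/2]\ge c$ for all large $n$, and (\ref{mlower}) gives $\ex|M_s|\ge c$. For every $a$,
\[
M_s=\ex[\xi_n-a\,|\,\calf_{s-1}]-\ex[\xi_n-a\,|\,\calf_s],
\]
so $\ex|\xi_n-a|\ge c$. Recall that $\var[\xi_n]\le C$. The last claim follows from the Paley--Zygmund inequality when $|a-\ex\xi_n|$ is at most a large constant, and from Chebyshev's inequality otherwise. $\Box$

\medskip
The theorem also decides when the first order equation $\partial_tu=G(\nabla_xu)$ has a pathwise form, of the kind used in \cite{lu}. Place one more request $(P,Q)$ in front of the $n$ given ones, and let $X_{n+1}(d_n)$ be the resulting revenue.

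\begin{cor}
Under the assumptions of Theorem \ref{thm:main},
\[
X_{n+1}(d_n)-X_n(d_n)-(P-\lambda_*\cdot Q)^+\to0\quad\text{in probability}
\]
if and only if $\Gamma=\mathbb{Z}^m$ or $m=1$.
\end{cor}
{\bf Proof} For large $n$,
\[
X_{n+1}(d_n)-X_n(d_n)=\one\{P>\Delta_n(d_n,Q)\}\,\big(P+X_n(d_n-Q)-X_n(d_n)\big),
\]
and $\Delta_n(d_n,Q)\to\lambda_*\cdot Q$ by (\ref{first}). An empty request contributes nothing. Otherwise condition on $(P,Q)$ and apply Theorem \ref{thm:main} with $h=-Q$. In cases (i) and (ii), bounded convergence gives the limit. In case (iii), on the event $P>\lambda_*\cdot Q$, the absolute error truncated at $1$ has a conditional mean with positive lower limit. This event has positive probability, so Fatou's lemma rules out convergence. $\Box$

\medskip
\noindent{\bf Remark:} For unit demand and $h=1$, the process $Z$ makes one jump, from $1$ to $0$, at rate $1$. So with probability tending to one the extra unit changes exactly one decision, and the time of that decision is asymptotically uniform over the horizon. Prices with atoms and resources with zero fluid price are not covered by our results. There the Hessian of $u$ in the capacity can be singular, and (\ref{second}) would have to be replaced by a different estimate.

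\begin{thebibliography}{99}

\bibitem{ags} A. Arlotto, N. Gans and J. M. Steele. Markov decision problems where means bound variances. \emph{Operations Research} 62, 2014.

\bibitem{akx} A. Arlotto, Y.-T. Kuo and X. Xie. Reoptimization in the dynamic and stochastic knapsack problem: from near-optimality to distributional equivalence. arXiv:2611.37827, 2026.

\bibitem{ansv} J. Aru, B. Narayanan, A. Scott and R. Venkatesan. Balancing sums of random vectors. \emph{Discrete Analysis}, 2018.

\bibitem{asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{bbp} S. Balseiro, O. Besbes and D. Pizarro. Survey of dynamic resource-constrained reward collection problems: unified model and analysis. \emph{Operations Research} 72, 2024.

\bibitem{bdb} D. Bertsimas and S. de Boer. Simulation-based booking limits for airline revenue management. \emph{Operations Research} 53, 2005.

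\bibitem{bray} R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

\bibitem{cw} Y. Chen and W. Wang. Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.

\bibitem{erickson} K. B. Erickson. Strong renewal theorems with infinite mean. \emph{Transactions of the American Mathematical Society} 151, 263--291, 1970.

\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{ky} S. Kumabe and Y. Yoshida. Average sensitivity of the knapsack problem. arXiv:2405.13343.

\bibitem{lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{lu} Y. Lu. Approximating the value functions of stochastic knapsack problems: a homogeneous Monge-Amp\`ere equation and its stochastic counterparts. arXiv:0805.1710, 2008.

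\bibitem{lueker} G. S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms} 29, 277--305, 1998.

\bibitem{vrv} G. van Ryzin and G. Vulcano. Simulation-based optimization of virtual nesting controls for network revenue management. \emph{Operations Research} 56, 2008.

\bibitem{zhang} J. Zhang. Online resource allocation with continuous random consumption: regret under degeneracy. arXiv:2607.02196, 2026.

\end{thebibliography}

\end{document}
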